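# The Best Convex Relaxation of a Sparse Permutation in Unlabeled Compressive Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of a $k$-sparse vector in $\mathbb R^p$ from Gaussian measurements. Of these, $m$ have known correspondences, while among the other $n$ only an unidentified fraction $\alpha$ remains in place. Convex estimators usually treat the misplaced values as outliers, although they are a rearrangement of correct values. We ask what a convex program can gain from this fact, and which convex program is best.

We find the sharp noiseless recovery threshold of the best $\ell_1$-regularized program over all convex data-fit terms, separable or not. It is attained by a linear program that works for every $\alpha>0$ and makes no use of the permutation structure. We also find the threshold of the augmented robust Lasso, and show that neither the zero-sum constraint nor the full Birkhoff polytope moves it. Without known correspondences, that estimator breaks down at a shuffled fraction of $2-\sqrt2$.

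For very sparse vectors with entries of equal magnitude, the optimal threshold is $m+\alpha^2n=2k\log(p/k)$. At $m=0$ and $\alpha=1/2$, the robust Lasso needs about 18 times as many measurements.

## 1 Introduction

In unlabeled compressive sensing, a sparse vector $\beta^*\in\mathbb R^p$ is measured by a known matrix, but some measurements are attributed to the wrong rows. Sresth, Mulleti and Rajwade (TMLR) study the case in which an expert has verified $m$ correspondences. Without noise, their model is

$$y^\circ=A_1\beta^*\in\mathbb R^m,\qquad y=PA_2\beta^*\in\mathbb R^n, \tag{1}$$

where the unknown permutation matrix $P$ moves at most $s$ entries. Their augmented robust Lasso (AR-Lasso) penalizes the $\ell_1$ norms of the signal and of the permutation error, following Nguyen & Tran (2013) and Slawski & Ben-David (2019). Its guarantee, like that of Zhang & Li (2023), covers a shuffled fraction of order $1/\log n$.

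More is known if the permutation error is regarded as a gross corruption. Karmalkar & Price (2019) show that $\ell_1$ regression tolerates any adversarial fraction below about $0.239$. For corruptions independent of the sensing matrix, the phase transition is known exactly (Foygel & Mackey, 2014; Amelunxen et al., 2014; Zhang et al., 2017). Neither result gives the threshold for (1), because the error $(P-I)A_2\beta^*$ is neither worst-case nor independent of $A_2$.

**Possible Use of the Permutation Structure:** The entries of a permutation error sum to zero. Sresth et al. add this zero-sum constraint (ZSC) to AR-Lasso and observe only a marginal gain. Much stronger convex constraints are available. For example, $A_2\beta^*$ is the image of $y$ under a doubly stochastic matrix, a relaxation explored by Emiya et al. (2014) and Onaran & Villar (2022). One could also penalize the trace of that matrix, or use a semidefinite lift of $P$. This raises the question of which convex description of a sparse permutation is best, and how many measurements it needs.

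The closest optimality results concern independent noise. Bean et al. (2013) optimize over separable losses, and Celentano & Montanari (2022) prove a barrier for symmetric convex penalties under the squared loss. Our question requires a bound for arbitrary non-separable losses, under errors that depend on the matrix.

### 1.1 Our Contribution

1. We propose Augmented Pinball Pursuit (A-Pin), which recovers $\beta^*$ from $O(k\log(ep/k))$ measurements for any fixed shuffled fraction below one. We find its sharp threshold and prove that no convex data-fit term has a better one (Theorem 1).

2. We find the sharp threshold of AR-Lasso. It is unchanged by the ZSC and by the doubly stochastic constraint (Theorem 2).

3. We evaluate the optimal threshold in closed form for very sparse signals of equal magnitudes, and for dense signals under an almost complete shuffle (Corollaries 1 and 2).

4. The main new tool is Lemma 1, which applies to every convex set that contains the correctly ordered measurements with non-negligible probability. We combine it with Gordon's inequality and with the splitting of the sensing matrix along $\beta^*$, as used for nonlinear measurements by Plan & Vershynin (2016).

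## 2 Problem Formulation and Notations

Let $N=m+n$, and let $A\in\mathbb R^{N\times p}$ stack $A_1$ and $A_2$. We assume the following.

(C1) The entries of $A$ are i.i.d. $\mathcal N(0,1)$.

(C2) The vector $\beta^*$ is deterministic, has support $T$ of size $k$, and is scaled so that $\|\beta^*\|_2=1$. We write $r=\|\beta^*\|_1\le\sqrt k$.

(C3) Independently of $A$, the matrix $P$ permutes a uniformly random $s$-subset $S$ uniformly at random.

(C4) We have $n,k\to\infty$ and $s/n\to1-\alpha$ for a fixed $\alpha\in(0,1)$. The sequences $m\ge0$ and $p\ge k$ are arbitrary.

We write $x=A_2\beta^*$, so that $y=Px$. Unmarked norms are Euclidean, and "w.h.p." means with probability tending to one. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

A **convex fit** is a convex function $F:\mathbb R^N\to\mathbb R\cup\{\infty\}$. It may depend measurably on $(y^\circ,y)$ and on all deterministic parameters, but not otherwise on $A$ or $P$. It defines the program

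$$\min_\beta\ F(A\beta)+\Lambda\|\beta\|_1,\qquad\Lambda\ge0. \tag{2}$$

The program *succeeds* if $\beta^*$ is its unique minimizer. Partial minimization preserves convexity, so (2) includes programs with auxiliary variables, such as an error vector, a doubly stochastic matrix or a lift of $P$.

## 3 Augmented Pinball Pursuit

Given functions $a\le b$ on $\mathbb R$, called slopes, define

$$\rho_z(t)=\max\{a(z)(t-z),\ b(z)(t-z)\}.$$

Up to a linear term, this is the pinball loss of quantile regression (Koenker & Bassett, 1978), with slopes that depend on the measured value $z$. A-Pin minimizes

$$L(\beta)=\sqrt N\,\|A_1\beta-y^\circ\|+\sum_{i=1}^n\rho_{y_i}\big((A_2\beta)_i\big)+\Lambda\|\beta\|_1. \tag{3}$$

Whenever (3) succeeds, so does the linear program in which its first term is replaced by the constraint $A_1\beta=y^\circ$.

The reason for varying the slopes is that shuffled rows pull the estimate towards zero. A linear term whose sign is opposite to that of $y_i$ averages out on the shuffled rows, but pushes the estimate outwards on the unmoved rows. The two effects can be made to cancel.

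### 3.1 Theoretical Guarantees for A-Pin

The threshold compares two functions of an angle $\theta\in[0,\pi/2]$. The angle describes a unit error direction whose component along $\beta^*$ is $-\sin\theta$.

**(1) Measurements demanded by the signal.** For $G\sim\mathcal N(0,1)$, put

$$d(\lambda)^2=k+\lambda^2(k-r^2)+(p-k)\,\mathbb E(|G|-\lambda)_+^2,$$

$$W(\theta)=\inf_{\lambda\ge0}\{d(\lambda)\cos\theta+\lambda r\sin\theta\}. \tag{4}$$

**(2) Value of an unverified measurement.** Let $Y,X',G$ be independent standard normals. Independently of them, set $X=Y$ with probability $\alpha$, and $X=X'$ otherwise. Put $V_\theta=G\cos\theta-X\sin\theta$.

Let $\mathcal K$ be the convex cone of square-integrable $U=U(Y,X,G)$ for which there are slopes $a\le b$ with

$$U=a(Y)\ \text{ if }X<Y,\qquad a(Y)\le U\le b(Y)\ \text{ if }X=Y,\qquad U=b(Y)\ \text{ if }X>Y.$$

Equivalently, $U\in\partial\rho_Y(X)$. Define

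$$\omega(\theta)=\sup_{U\in\mathcal K}\mathbb E[2UV_\theta-U^2],\qquad \Gamma=\sup_{0\le\theta\le\pi/2}\frac{W(\theta)^2}{m+n\,\omega(\theta)}. \tag{5}$$

Optimizing separately for each value of $Y$ gives the explicit form

$$\begin{aligned}\omega(\theta)=\alpha-\mathbb E_Y\min_{a\le b}\Big\{&\alpha\,\mathbb E_G\,\mathrm{dist}^2\big(G\cos\theta-Y\sin\theta,[a,b]\big)\\&+(1-\alpha)\big[a^2\Phi(Y)+b^2\bar\Phi(Y)+2(b-a)\varphi(Y)\sin\theta\big]\Big\}.\end{aligned}$$

We make three observations.

(i) The number $\sqrt{\omega(\theta)}$ is the supremum of $\mathbb E[UV_\theta]$ over the unit ball of $\mathcal K$. It is therefore at most $1$, and it is 1-Lipschitz in $\theta$.

(ii) The choice $U=-\alpha Y\sin\theta$ gives $\omega(\theta)\ge\alpha^2\sin^2\theta$, and equation (8) below gives $\omega(0)>0$. Hence $\underline\omega:=\min_\theta\omega(\theta)>0$.

(iii) Every $U\in\mathcal K$ has $\mathrm{Cov}(U,X\mid Y)\ge0$. Since $\mathbb E[X\mid Y]=\alpha Y$, it follows that $\omega(\pi/2)=\alpha^2$.

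Although $\omega$ is defined through separable losses, it controls all convex sets. In the following, $g\in\mathbb R^n$ is a standard Gaussian vector independent of everything else.

**Lemma 1.** *Fix $\delta>0$. Let $Q\subset\mathbb R^n$ be a polytope determined by $(y^\circ,y)$ such that $\mathbb P(x\in Q\mid y^\circ,y)\ge\delta$. Then, uniformly in $\theta\in[0,\pi/2]$,*

$$\mathrm{dist}^2\big(g\cos\theta-x\sin\theta,\ \mathrm{cone}(Q-x)\big)\le n\,\omega(\theta)+o_P(n). \tag{6}$$

**Theorem 1.** *Assume (C1)–(C4) and fix $\varepsilon\in(0,1)$.*

*(a) Suppose that $\Gamma\le1-\varepsilon$. There are bounded slopes and $\Lambda\ge0$, depending only on $(\alpha,\varepsilon,m,n,p,k,r)$, for which A-Pin succeeds w.h.p. If independent $\mathcal N(0,\sigma^2)$ noise with $\sigma\le\sigma_0$ is added to the measurements, then w.h.p. every minimizer of (3) is within $C\sigma$ of $\beta^*$. The constants $\sigma_0,C>0$ depend only on $(\alpha,\varepsilon)$.*

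*(b) Suppose that $\Gamma\ge1+\varepsilon$, and let $F$ be any convex fit. Then w.h.p. there is $\beta\ne\beta^*$ with $F(A\beta)\le F(A\beta^*)$ and $\|\beta\|_1\le\|\beta^*\|_1$. In particular, (2) fails for all $\Lambda$ simultaneously.*

**Remarks on Theorem 1:**

1. Against errors at angle $\theta$, an unverified measurement is worth $\omega(\theta)$ known correspondences. Recovery requires a total of $W(\theta)^2$ at every angle.

2. The proof of (a) uses only a law of large numbers for the pairs $(y_i,x_i)$. It applies to every deterministic $P$ that moves $(1-\alpha+o(1))n$ entries.

3. For the same reason, (a) remains true if the misplaced measurements are replaced by fresh $\mathcal N(0,1)$ values. Together with (b), this shows that **to first order, no convex fit gains anything from the errors being a permutation**.

4. By Cauchy–Schwarz, $W(\theta)^2\le\inf_\lambda\{d(\lambda)^2+\lambda^2r^2\}$. This is the usual basis pursuit threshold, and it is at most $2k\log(ep/k)$. Thus $m+\underline\omega n\ge(1+\varepsilon)\,2k\log(ep/k)$ always suffices.

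## 4 Augmented Robust Lasso with Permutation Constraints

When its two regularization parameters tend to zero in a fixed ratio, AR-Lasso takes the noiseless form

$$\min_\beta\ \|A_2\beta-y\|_1+\Lambda\|\beta\|_1\quad\text{subject to}\quad A_1\beta=y^\circ. \tag{7}$$

Let $\Pi(y)$ be the convex hull of all rearrangements of $y$. The *Birkhoff constraint* $A_2\beta\in\Pi(y)$ says that $A_2\beta$ is a doubly stochastic image of $y$. It implies the ZSC.

### 4.1 Theoretical Guarantees for AR-Lasso

Let $\mathcal K_{\rm AR}\subset\mathcal K$ be the subcone with constant slopes $-a=b\ge0$. Define $\omega_{\rm AR}$ and $\Gamma_{\rm AR}$ from it as in (5). On $\{X=Y\}$, the best $U$ is $V_\theta$ clipped to $[-b,b]$. Since $\mathbb E[X\,\mathrm{sgn}(X-Y)]=(1-\alpha)/\sqrt\pi$, we obtain

$$\omega_{\rm AR}(\theta)=\alpha-\min_{b\ge0}\Big\{\alpha\,\mathbb E(|G|-b)_+^2+(1-\alpha)\Big(b^2+\frac{2b\sin\theta}{\sqrt\pi}\Big)\Big\}. \tag{8}$$

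This function is nonincreasing in $\theta$. Differentiating at $b=0$ shows that it is positive exactly when $(1-\alpha)\sin\theta<\sqrt2\,\alpha$.

**Lemma 2.** *For $Q=\{z\in\Pi(y):\|z-y\|_1\le\|x-y\|_1\}$, inequality (6) holds with $\omega_{\rm AR}$ in place of $\omega$.*

**Theorem 2.** *Assume (C1)–(C4) and fix $\varepsilon\in(0,1)$. The following statements hold for (7), with or without the ZSC or the Birkhoff constraint.*

*(a) If $\alpha>\sqrt2-1$ and $\Gamma_{\rm AR}\le1-\varepsilon$, the program succeeds w.h.p. for a suitable $\Lambda$.*

*(b) If $W(\theta)^2\ge m+n\,\omega_{\rm AR}(\theta)+\varepsilon N$ for some $\theta$, then w.h.p. it fails for every $\Lambda$. In particular, it fails if $\alpha>\sqrt2-1$ and $\Gamma_{\rm AR}\ge1+\varepsilon$.*

**Remarks on Theorem 2:**

1. The ZSC does not move the threshold, which is consistent with the experiments of Sresth et al.

2. For corruptions independent of $A$, the known phase transition assigns the value $\omega_{\rm AR}(0)$ to each measurement. The term in $\sin\theta$ in (8) is the cost of dependence. For AR-Lasso, permutations are thus harder than independent outliers.

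3. Let $m=0$ and $1-\alpha>2-\sqrt2$. In the direction $-\beta^*$, the derivative of $\|A_2\beta-y\|_1$ at $\beta^*$ is $n[\alpha\sqrt{2/\pi}-(1-\alpha)/\sqrt\pi+o_P(1)]$, which is negative. Hence (7) fails however large $n$ is.

## 5 Evaluation of the Thresholds

**Corollary 1.** *If $k/p\to0$ and $r^2/k\to1$, then*

$$\Gamma\sim\frac{2k\log(p/k)}{m+\alpha^2n}.$$

*For $\alpha>\sqrt2-1$, the same formula holds for $\Gamma_{\rm AR}$ with $\omega_{\rm AR}(\pi/2)$ in place of $\alpha^2$. For $\alpha\le\sqrt2-1$, AR-Lasso fails w.h.p. whenever $m\le(1-\varepsilon)\,2k\log(p/k)$ and $n=O(k\log(p/k))$.*

| Shuffled fraction | AR-Lasso, independent outliers | AR-Lasso, permutation | Best convex fit (A-Pin) |
|---|---|---|---|
| 0.10 | 0.67 | 0.55 | 0.81 |
| 0.25 | 0.42 | 0.23 | 0.56 |
| 0.50 | 0.17 | 0.014 | 0.25 |
| 0.60 | 0.11 | 0 | 0.16 |

Table 1: Value of one unverified measurement, in known correspondences, for the signals of Corollary 1. The entries are evaluations of $\omega_{\rm AR}(0)$, $\omega_{\rm AR}(\pi/2)$ and $\alpha^2$, not simulations.

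**Corollary 2.** *If $k=p$ and $m=0$, then $\Gamma=p/(n\omega^*)$, where $\omega^*=\inf_{0\le\theta<\pi/2}\omega(\theta)/\cos^2\theta$. As $\alpha\to0$,*

$$\omega^*\sim\underline\omega\sim\alpha^2\,\frac{\log\log(1/\alpha)}{2\log(1/\alpha)}.$$

The logarithms come from the largest measurements. When $y_i$ is extreme, the inequality $x_i\le y_i$ is almost always true, even if row $i$ was shuffled.

## 6 Conclusion

We determined the best convex fit for unlabeled compressive sensing with known correspondences. Encoding the permutation structure brings no first-order gain, whereas letting the loss depend on the measured value can bring a large one.

The results assume an isotropic Gaussian matrix and a permutation independent of it. Optimal tuning uses $\alpha$, $k$ and the $\ell_1$ and $\ell_2$ norms of $\beta^*$. The converse concerns programs of the form (2). It does not limit other regularizers, iterative methods such as hard thresholding, or lattice methods (Hsu et al., 2017).

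## References

- D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 2014.
- D. Bean, P. Bickel, N. El Karoui, B. Yu. Optimal M-estimation in high-dimensional regression. *PNAS*, 2013.
- M. Celentano, A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics*, 2022.
- V. Emiya, A. Bonnefoy, L. Daudet, R. Gribonval. Compressed sensing with unknown sensor permutation. *ICASSP*, 2014.
- R. Foygel, L. Mackey. Corrupted sensing: novel guarantees for separating structured signals. *IEEE Trans. Inf. Theory*, 2014.
- D. Hsu, K. Shi, X. Sun. Linear regression without correspondence. *NeurIPS*, 2017.
- S. Karmalkar, E. Price. Compressed sensing with adversarial sparse noise via L1 regression. *SOSA*, 2019.
- R. Koenker, G. Bassett. Regression quantiles. *Econometrica*, 1978.
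- N. Nguyen, T. Tran. Robust Lasso with missing and grossly corrupted observations. *IEEE Trans. Inf. Theory*, 2013.
- E. Onaran, S. Villar. Shuffled linear regression through graduated convex relaxation. arXiv:2209.15608, 2022.
- Y. Plan, R. Vershynin. The generalized Lasso with non-linear observations. *IEEE Trans. Inf. Theory*, 2016.
- M. Slawski, E. Ben-David. Linear regression with sparsely permuted data. *Electronic Journal of Statistics*, 2019.
- G. Sresth, S. Mulleti, A. Rajwade. Unlabeled compressive sensing under sparse permutation and prior information. *TMLR*, OpenReview HaAg9RN7Hi.
- C. Thrampoulidis, S. Oymak, B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837, 2014.
- H. Zhang, P. Li. Sparse recovery with shuffled labels: statistical limits and practical estimators. arXiv:2303.11233, 2023.
- H. Zhang, Y. Liu, H. Lei. On the phase transition of corrupted sensing. arXiv:1705.07539, 2017.

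# Supplementary Material

## S1 Proof of Theorem 1

A bar denotes a vector in $\mathbb R^N$, split as $\bar u=(u^\circ,u)$. In particular, $\bar x=A\beta^*=(y^\circ,x)$. Write $h=t\beta^*+v$ with $v\perp\beta^*$. Then $Ah=t\bar x+Av$, and the restriction of $A$ to $\beta^{*\perp}$ is standard Gaussian and independent of $(\bar x,P)$. The directional derivative of the $\ell_1$ norm at $\beta^*$ is

$$R(h)=\langle\mathrm{sgn}\,\beta^*,h\rangle+\|h_{T^c}\|_1=tr+R(v).$$

Let $\bar g\in\mathbb R^N$ and $\xi\in\beta^{*\perp}$ be independent standard Gaussian vectors. We use three facts.

**(F1) Gordon's inequality** (Thrampoulidis et al., 2014, Theorem II.1(i)). Let $z_1,z_2$ range over compact sets and let $f(z_1,z_2)$ be continuous. Let the matrix $Z$ and the vectors $g_1,g_2$ have i.i.d. standard normal entries. Then, for every $c$,

$$\mathbb P\Big(\min_{z_1}\max_{z_2}\ z_2^TZz_1+f<c\Big)\le2\,\mathbb P\Big(\min_{z_1}\max_{z_2}\ \|z_1\|\langle g_2,z_2\rangle+\|z_2\|\langle g_1,z_1\rangle+f\le c\Big).$$

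We apply it conditionally on $(\bar x,P)$, and call the objective on the right the auxiliary objective.

**(F2) Law of large numbers.** Given $P$, each triple $(y_i,x_i,g_i)$ has the law of $(Y,X,G)$ conditioned on $X=Y$ if $i$ is fixed, and on $X\ne Y$ otherwise. It is independent of all but at most two other triples. By Chebyshev's inequality,

$$\frac1n\sum_if(y_i,x_i,g_i)=\mathbb Ef(Y,X,G)+o_P(1)$$

for every deterministic sequence of functions $f$ that is bounded in $L^2$.

**(F3) Width of the signal term.** Put $\hat d(\lambda)=\max\{\langle\xi,v\rangle-\lambda R(v):v\perp\beta^*,\ \|v\|\le1\}$. Then $\sup_{\lambda\ge0}|\hat d(\lambda)/d(\lambda)-1|=o_P(1)$. This is Lemma 3 below.

### Part (a)

*Step 1: Negative angles.* Extend the definitions of $W$ and $\omega$ to $\theta\in[-\pi/2,0)$. For such angles, $W(\theta)\le W(0)\cos\theta$.

We also have $\omega(\theta)\ge\omega(0)\cos^2\theta$. Indeed, for $U\in\mathcal K$, the variable $U_0=U-\mathbb E[U\mid Y]$ lies in $\mathcal K$ and satisfies

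$$\mathbb E[U_0G]=\mathbb E[UG],\qquad\mathbb EU_0^2\le\mathbb EU^2,\qquad\mathbb E[U_0X]\ge0.$$

It then suffices to insert $U_0\cos\theta$ in (5).

Put $\mu=m/N$, $\nu=n/N$ and $\psi(\theta)=\sqrt{\mu+\nu\omega(\theta)}$. Observations (i) and (ii) give $\psi_0\le\psi\le1$ on $[-\pi/2,\pi/2]$, for some $\psi_0=\psi_0(\alpha)>0$. With $\gamma=\varepsilon\psi_0/8$, the hypothesis yields

$$W(\theta)/\sqrt N\le\sqrt{1-\varepsilon}\,\psi(\theta)\le\psi(\theta)-4\gamma\qquad\text{for all }|\theta|\le\pi/2. \tag{9}$$

*Step 2: Separation in the plane.* For a triple $\tau=(c_1,c_2,U)$, define

$$\|\tau\|^2=\mu(c_1^2+c_2^2)+\nu\,\mathbb EU^2,\qquad B(\tau)=\big(\mu c_1+\nu\,\mathbb E[UG],\ \mu c_2-\nu\,\mathbb E[UX]\big).$$

With $e_\theta=(\cos\theta,\sin\theta)$, Cauchy–Schwarz gives $\langle B(\tau),e_\theta\rangle\le\|\tau\|$.

Clipping preserves $\mathcal K$. By compactness, there are therefore finitely many $U_j\in\mathcal K$ with bounded slopes such that, for every $\theta$, one of them attains the supremum defining $\omega(\theta)$ to within $\gamma^2$. For that $j$, the triple $\tau=(\cos\theta,\sin\theta,U_j)$ satisfies

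$$2\langle B(\tau),e_\theta\rangle-\|\tau\|^2\ge\psi(\theta)^2-\gamma^2.$$

Consequently $\|\tau\|\ge\psi_0^2/4$ and $\langle B(\tau),e_\theta\rangle/\|\tau\|\ge\psi(\theta)-\gamma$.

Set $M=4/\psi_0^2$. Let $\mathcal B$ be the set of points $B(\tau)$ with $\|\tau\|\le1$, $|c_1|,|c_2|\le M$, and $U=\sum_jt_jU_j$ for some $t_j\in[0,M]$. This set is convex, and its support function at $e_\theta$ is at least $\psi(\theta)-\gamma$.

The function $d$ is convex, since it is the Euclidean norm of three nonnegative convex functions. Hence

$$\mathcal C=\{(q,\lambda r/\sqrt N):\lambda\ge0,\ q\ge d(\lambda)/\sqrt N\}$$

is convex. We claim that $(1-\gamma)\mathcal B-(\gamma,0)$ meets $\mathcal C$.

If not, the two sets can be separated. Since $\mathcal C$ is unbounded to the right, the separating direction is some $e_\theta$ with $|\theta|\le\pi/2$. This gives $\psi(\theta)-3\gamma\le W(\theta)/\sqrt N$, contradicting (9). Thus there are $\lambda\ge0$ and a triple $\tau$ of the above form with

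$$\|\tau\|\le1-\gamma,\qquad B_1(\tau)\ge\frac{d(\lambda)}{\sqrt N}+\gamma,\qquad B_2(\tau)=\frac{\lambda r}{\sqrt N}. \tag{10}$$

In particular, $d(\lambda)\le\sqrt N$.

*Step 3: Choice of the loss.* Let $\kappa=(1-\alpha)/(\sqrt2\alpha)$ and $c_0=\kappa$. Define

$$\Delta_\pm=\mathrm{sgn}(X-Y)\pm\mathrm{sgn}(Y)\mathbf 1\{X=Y\}-c_0\,\mathrm{sgn}(Y).$$

Both variables lie in $\mathcal K$ with the same slopes. They satisfy

$$\mathbb E[\Delta_\pm G]=0,\qquad\mathbb E[\Delta_\pm X]=\alpha\sqrt{2/\pi}\,(\kappa-c_0\pm1), \tag{11}$$

so $\pm\mathbb E[\Delta_\pm X]>0$.

Put $U_\pm=U+\eta\Delta_\pm$, with $\eta=\eta(\alpha,\varepsilon)>0$ so small that the triples $(c_1,c_2\mp\eta,U_\pm)$ have norm at most $1-\gamma/2$. In (3), use the common slopes of $U_\pm$ and take $\Lambda=\lambda\sqrt N$.

Define $\bar u_\pm$ by $u_\pm^\circ=c_1g^\circ-(c_2\mp\eta)y^\circ$ and $(u_\pm)_i=U_\pm(y_i,x_i,g_i)$. By (F2), (10) and (11), there is $\eta'=\eta'(\alpha,\varepsilon)>0$ such that w.h.p.

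$$\begin{gathered}\|\bar u_\pm\|\le(1-\gamma/4)\sqrt N,\qquad\langle\bar u_\pm,\bar g\rangle\ge\sqrt N\,d(\lambda)+\gamma N/2,\\ \pm\big(\langle\bar u_\pm,\bar x\rangle+\Lambda r\big)\ge\eta'N.\end{gathered} \tag{12}$$

*Step 4: Gaussian comparison.* The directional derivative of $L$ at $\beta^*$ is

$$L'(h)=\max_{\bar u\in\mathcal U}\langle\bar u,Ah\rangle+\Lambda R(h),\qquad\mathcal U=\{\|u^\circ\|\le\sqrt N\}\times\prod_i\partial\rho_{y_i}(x_i).$$

On the event (12), we have $\bar u_\pm\in\mathcal U$. Apply (F1) on each hemisphere $t=\pm\sqrt{1-\|v\|^2}$, and evaluate the auxiliary objective at $\bar u_\pm$ with the matching sign. Its value is

$$\|v\|\langle\bar u_\pm,\bar g\rangle-\sqrt N\big(\varrho\langle\xi,v\rangle-\lambda R(v)\big)+t\big(\langle\bar u_\pm,\bar x\rangle+\Lambda r\big),\qquad\varrho=\frac{\|\bar u_\pm\|}{\sqrt N}\in[0,1].$$

The middle bracket is affine in $\varrho$. At $\varrho=1$ it is at most $\|v\|\hat d(\lambda)$. At $\varrho=0$ it is at most $\|v\|\lambda\sqrt{k-r^2}\le\|v\|d(\lambda)$.

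By (F3) and (12), the auxiliary objective is therefore w.h.p. at least $N(\gamma\|v\|/4+\eta'|t|)$ for all $v$. By (F1) and convexity, there is $c=c(\alpha,\varepsilon)>0$ such that w.h.p.

$$L(\beta)\ge L(\beta^*)+cN\|\beta-\beta^*\|\qquad\text{for all }\beta. \tag{13}$$

*Step 5: Noise.* Let $\bar w$ be the noise, and let $\tilde L$ be (3) formed from the noisy data. Let $L^\sharp$ use the noisy slopes $a(y_i+w_i)$ and $b(y_i+w_i)$, but the noiseless residuals. Since the slopes are bounded, $|\tilde L-L^\sharp|\le C'\sqrt N\|\bar w\|$ everywhere.

Move each $(u_\pm)_i$ to the nearest point of the corresponding subdifferential for $L^\sharp$. It moves by at most

$$|a(y_i+w_i)-a(y_i)|+|b(y_i+w_i)-b(y_i)|.$$

The second moment of this quantity tends to zero with $\sigma$. The convergence is uniform, because the slopes are bounded combinations of finitely many fixed bounded functions. For $\sigma\le\sigma_0$, the estimates (12) thus persist with half the margins.

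Step 4, conditioned also on $\bar w$, now gives (13) for $L^\sharp$ with a smaller $c$. Any minimizer $\hat\beta$ of $\tilde L$ then satisfies $cN\|\hat\beta-\beta^*\|\le2C'\sqrt N\|\bar w\|$. Finally, $\|\bar w\|\le2\sigma\sqrt N$ w.h.p.

### Part (b)

Fix $\delta>0$. Given $(y^\circ,y)$, the vector $x$ takes finitely many values. Let $q\le\infty$ be the smallest number with

$$\mathbb P\big(F(y^\circ,x)\le q\mid y^\circ,y\big)\ge\delta.$$

Let $Q$ be the convex hull of the rearrangements $z$ of $y$ with $F(y^\circ,z)\le q$. Then Lemma 1 applies to $Q$.

Since $\Gamma\ge1+\varepsilon$, some $\theta$ satisfies $W(\theta)^2\ge m+n\omega(\theta)+\varepsilon\underline\omega N/2$. Lemma 4 below gives, w.h.p., a vector $\beta\ne\beta^*$ with

$$A_1\beta=y^\circ,\qquad A_2\beta\in\mathrm{conv}(Q\cup\{x\}),\qquad\|\beta\|_1\le\|\beta^*\|_1. \tag{14}$$

With probability at least $1-\delta$, we also have $F(y^\circ,x)\ge q$. On that event, convexity gives $F(A\beta)\le F(A\beta^*)$. As $\delta$ is arbitrary, the proof is complete. ∎

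## S2 Proof of Theorem 2

For (a), repeat Steps 1–4 with $\mathcal K_{\rm AR}$. Step 1 now follows from the monotonicity of (8) and from $\omega_{\rm AR}(\pi/2)>0$. In Step 3 take $c_0=0$, so that $\Delta_\pm\in\mathcal K_{\rm AR}$. The signs in (11) remain correct, because $\alpha>\sqrt2-1$ means $\kappa<1$.

The resulting loss is a positive multiple of the $\ell_1$ loss, so (7) succeeds. Adding constraints that $\beta^*$ satisfies preserves success.

For (b), apply Lemma 4 to the polytope of Lemma 2. The resulting $\beta\ne\beta^*$ satisfies every constraint and increases neither term of (7). ∎

## S3 Lemmas

**Lemma 3.** *Statement (F3) holds.*

*Proof.* Let $\varsigma=\mathrm{sgn}\,\beta^*-r\beta^*$, so that $\varsigma\perp\beta^*$ and $\|\varsigma\|^2=k-r^2$. For $v\perp\beta^*$, $R(v)$ is the maximum of $\langle\varsigma+z,v\rangle$ over $z$ supported on $T^c$ with $\|z\|_\infty\le1$. The minimax theorem gives

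$$\hat d(\lambda)^2=\|\xi_T-\lambda\varsigma\|^2+\hat H(\lambda),\qquad\hat H(\lambda)=\sum_{j\notin T}(|\xi_j|-\lambda)_+^2.$$

The first term equals $(k+\lambda^2\|\varsigma\|^2)(1+O_P(k^{-1/2}))$ uniformly in $\lambda$, because $2\lambda\|\varsigma\|\le(k+\lambda^2\|\varsigma\|^2)/\sqrt k$.

Let $H=\mathbb E\hat H$. The ratio $\mathbb E(|G|-\lambda)_+^4/\mathbb E(|G|-\lambda)_+^2$ decreases from the value $3$ at $\lambda=0$, so $\mathrm{Var}\,\hat H\le3H$.

Fix $\eta>0$. Consider the grid consisting of $0$, $\infty$ and the points where $k+H=k(1+\eta)^j$ for an integer $j\ge1$. By Chebyshev's inequality, $|\hat H-H|\le\eta(k+H)$ on the whole grid, except with probability $O(1/(\eta^3k))$. Both functions are monotone, so $|\hat H-H|=O(\eta)(k+H)$ everywhere. ∎

**Lemma 4.** *Let $Q$ be a nonempty polytope determined by $(\bar x,y)$. Let $\theta\in[0,\pi/2]$ and $\omega_0\in[0,1]$ be deterministic, possibly depending on $n$. Suppose that (6) holds at $\theta$ with $\omega_0$ in place of $\omega(\theta)$, and that $W(\theta)^2\ge m+n\omega_0+\varepsilon N$. Then w.h.p. some $\beta\ne\beta^*$ satisfies (14).*

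*Proof.* Since $W(\theta)\ge W(0)\cos\theta$, we may replace $\theta=0$ by $1/n$ and halve $\varepsilon$. So assume $\theta>0$. Put

$$\mathcal T=\{0\}\times\mathrm{cone}(Q-x),\qquad\mathcal V=\{v\perp\beta^*:\|v\|\le\cos\theta,\ R(v)\le r\sin\theta\}.$$

For $v\in\mathcal V$, the vector $h=v-\beta^*\sin\theta$ is nonzero and has $R(h)\le0$. If $Ah\in\mathcal T$, a sufficiently small step from $\beta^*$ along $h$ gives (14).

If no such $v$ exists, a compact convex set misses the closed convex cone $\mathcal T$. Strict separation gives

$$\min_{\bar u}\max_{v\in\mathcal V}\ \langle\bar u,\bar x\sin\theta-Av\rangle<0,$$

where $\bar u$ ranges over the unit vectors in the polar of $\mathcal T$. The auxiliary objective in (F1) is $\langle\xi,v\rangle-\langle\bar u,\|v\|\bar g-\bar x\sin\theta\rangle$. Its min-max value is at least

$$\max_{v\in\mathcal V}\langle\xi,v\rangle-\max_{|c|\le\cos\theta}\mathrm{dist}(c\bar g-\bar x\sin\theta,\mathcal T).$$

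The point $v=0$ satisfies $R(v)<r\sin\theta$, so Lagrange duality applies. The first term is therefore $\inf_\lambda\{\hat d(\lambda)\cos\theta+\lambda r\sin\theta\}$, which is $(1+o_P(1))W(\theta)$ by (F3).

By convexity, the second term is attained at $c=\pm\cos\theta$. Since $-\bar g$ has the law of $\bar g$, its square is at most $m+n\omega_0+o_P(N)$. The auxiliary value is thus positive w.h.p., and (F1) finishes the proof. ∎

**Lemma 5.** *Fix $\theta\in[0,\pi/2]$ and $\eta>0$. There are $t>0$ and a variable $\hat X$, on an extension of the probability space, such that $(Y,\hat X)$ has the law of $(Y,X)$ and*

$$D=\mathbb E[\hat X\mid Y,X,G]-X\qquad\text{satisfies}\qquad\|V_\theta-tD\|_{L^2}\le\sqrt{\omega(\theta)}+\eta.$$

*Proof.* Couplings can be mixed, so the possible variables $D$ form a convex set. By Moreau's decomposition, the squared distance from $V_\theta$ to the cone they generate equals the supremum of $\mathbb E[2UV_\theta-U^2]$ over the polar cone. Fix $U$ in that polar cone, so that $\mathbb E[U(\hat X-X)]\le0$ for every admissible $\hat X$. We must show that $\mathbb E[2UV_\theta-U^2]\le\omega(\theta)$.

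We use the exchange argument of optimal transport. Let $(\tilde X,\tilde U)$ be a conditionally independent copy of $(X,U)$ given $Y$, and let

$$E=\{(U-\tilde U)(X-\tilde X)<0\}.$$

Put $\hat X=\tilde X$ on $E$, and $\hat X=X$ otherwise. By the symmetry of $E$, this choice is admissible, and

$$0\ge\mathbb E[U(\hat X-X)]=-\tfrac12\,\mathbb E\big[(U-\tilde U)(X-\tilde X)\mathbf 1_E\big].$$

Hence $\mathbb P(E)=0$. Given $Y$, the support of $(X,U)$ is therefore a monotone subset of the plane.

Such a set has at most countably many vertical sections with more than one point. On each of the events $\{X<Y\}$ and $\{X>Y\}$, the variable $X$ has no atoms given $Y$. So $U$ is almost surely a nondecreasing function of $X$ there. Conditionally on $Y$ and on either event, it follows that $\mathrm{Cov}(U,G)=0$ and $\mathrm{Cov}(U,X)\ge0$. Thus $\mathrm{Cov}(U,V_\theta)\le0$.

Replace $U$ on these two events by its conditional means $a(Y)$ and $b(Y)$. This does not decrease $\mathbb E[UV_\theta]$ and does not increase $\mathbb EU^2$. Monotonicity gives $a(Y)\le U\le b(Y)$ on $\{X=Y\}$. The new variable therefore lies in $\mathcal K$, which proves the bound. ∎

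**Proof of Lemma 1.** After taking square roots and dividing by $\sqrt n$, both sides of (6) are w.h.p. Lipschitz in $\theta$ with a bounded constant. It therefore suffices to treat a fixed $\theta$.

*Step 1: Coupling with independent pairs.* The vector $y$ is standard Gaussian and independent of $(S,P)$, so we may generate it first. Draw an independent standard Gaussian vector $x'$ and $n$ independent uniform variables on $[0,1]$. Let $S$ index the $s$ smallest uniforms, and let $\tilde S$ index those below $1-\alpha$.

On $S$, arrange the values of $y_S$ in the same order as $x'_S$, and set $x=y$ off $S$. This gives $x$ its correct conditional law. Let $\tilde x$ equal $x'$ on $\tilde S$ and $y$ elsewhere. Then the pairs $(y_i,\tilde x_i)$ are i.i.d. copies of $(Y,X)$, independent of $y^\circ$.

We have $\mathbb E|S\triangle\tilde S|=o(n)$. Moreover, $\|x_S-x'_S\|^2/s$ is the squared 2-Wasserstein distance between two Gaussian empirical measures, and its expectation tends to zero. Hence $\mathbb E\|x-\tilde x\|^2=o(n)$.

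*Step 2: Concentration.* The function $f=\mathrm{dist}(\cdot,Q)$ is convex and 1-Lipschitz. Given $\mathcal Y=(y^\circ,y)$, the coordinates of $\tilde x$ are independent. Let $\tilde x^{(i)}$ be $\tilde x$ with its $i$-th coordinate resampled as $\tilde x_i''$. The Efron–Stein and subgradient inequalities give

$$\mathbb E\,\mathrm{Var}(f(\tilde x)\mid\mathcal Y)\le\mathbb E\sum_i\big(f(\tilde x)-f(\tilde x^{(i)})\big)_+^2\le\mathbb E\max_i(\tilde x_i-\tilde x_i'')^2=O(\log n).$$

Put $f_0=\mathbb E[f(\tilde x)\mid\mathcal Y]$. On the event $x\in Q$, we have $f_0\le|f(\tilde x)-f_0|+\|x-\tilde x\|$. Therefore

$$\delta\,\mathbb Ef(\tilde x)\le\mathbb E\big[f_0\mathbf 1\{x\in Q\}\big]=o(\sqrt n).$$

*Step 3: Averaging.* Apply Lemma 5 independently to each triple $(y_i,\tilde x_i,g_i)$. This produces vectors $\hat x$ and $\mathbf D$ such that $(\mathcal Y,\hat x)$ has the law of $(\mathcal Y,\tilde x)$, and

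$$\mathbb E[\hat x\mid\mathcal Y,\tilde x,g]=\tilde x+\mathbf D.$$

Jensen's inequality gives $\mathbb Ef(\tilde x+\mathbf D)\le\mathbb Ef(\hat x)=o(\sqrt n)$. Thus some $z\in Q$ satisfies $\|z-x-\mathbf D\|=o_P(\sqrt n)$.

The point $t(z-x)$ lies in $\mathrm{cone}(Q-x)$. By the law of large numbers, its distance from $g\cos\theta-x\sin\theta$ is at most $\sqrt n\,(\sqrt{\omega(\theta)}+\eta+o_P(1))$. Since $\eta$ is arbitrary, (6) follows. ∎

**Proof of Lemma 2.** Again fix $\theta$. Let $b$ be the minimizer in (8), let $U\in\mathcal K_{\rm AR}$ be the corresponding optimal variable, and put $D=V_\theta-U$. Define

$$\Psi=\mathbb E\big[D\,\mathrm{sgn}(X-Y)+|D|\mathbf 1\{X=Y\}\big]=\alpha\,\mathbb E(|G|-b)_+-(1-\alpha)\Big(b+\frac{\sin\theta}{\sqrt\pi}\Big).$$

Optimality of $b$ gives $\Psi\le0$ and $b\Psi=0$. Since $\mathbb E[UD]=b\Psi$, we obtain $\mathbb EU^2=\omega_{\rm AR}(\theta)$.

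Write $\mathrm{soft}_b$ for soft thresholding at level $b$. The function

$$\chi(t)=\mathbb E[D\mid X=t]=\alpha\,\mathbb E\,\mathrm{soft}_b(G\cos\theta-t\sin\theta)-(1-\alpha)\big[t\sin\theta+b(2\Phi(t)-1)\big]$$

is odd and nonincreasing.

Let $\mathbf D_i=D(y_i,x_i,g_i)$. By the rearrangement inequality, the polar of $\mathrm{cone}(\Pi(y)-x)$ consists of the vectors $c$ that are nondecreasing in the order of $x$. The distance from $\mathbf D$ to this cone is the supremum of $\langle c,\mathbf D\rangle$ over such $c$ with $\|c\|\le1$.

We claim that this supremum is $o_P(\sqrt n)$. Write $\mathbf D_i=\chi(x_i)+\zeta_i$ and bound three parts.

- Chebyshev's sum inequality gives $\sum_ic_i\chi(x_i)\le n^{-1/2}|\sum_i\chi(x_i)|=O_P(1)$.
- The terms $c_i\zeta_i$ with $|x_i|>K$ contribute at most $(\sum_i\zeta_i^2\mathbf 1\{|x_i|>K\})^{1/2}$. By (F2), this is an arbitrarily small multiple of $\sqrt n$ when $K$ is large.
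- A positive fraction of the $x_i$ lies on each side of $[-K,K]$, so monotonicity forces $|c_i|\le C_K/\sqrt n$ inside this interval. Summation by parts bounds the remaining terms by $C'_Kn^{-1/2}\sup_t|\sum_{x_i\le t}\zeta_i|$. The supremum is $o_P(n)$, by (F2) applied to the positive and negative parts of $\zeta_i$ on a finite grid of values of $t$.

Hence there is $\mathbf D'\in\mathrm{cone}(\Pi(y)-x)$ with $\|\mathbf D'-\mathbf D\|=o_P(\sqrt n)$. For fixed $\eta>0$, the direction $\mathbf D'+\eta(y-x)$ lies in the same cone. Along it, the derivative of $\|\cdot-y\|_1$ at $x$ is

$$n\Psi+o_P(n)-\eta\|x-y\|_1,$$

which is negative w.h.p. This direction therefore lies in $\mathrm{cone}(Q-x)$. Its distance from $g\cos\theta-x\sin\theta$ is at most $\sqrt n\,(\sqrt{\omega_{\rm AR}(\theta)}+2\eta+o_P(1))$. ∎

## S4 Proofs of the Corollaries

**Proof of Corollary 1.** Put $\lambda_0=\sqrt{2\log(p/k)}$. Since $\mathbb E(|G|-\lambda)_+^2\le e^{-\lambda^2/2}$, we have $d(\lambda_0)=o(\lambda_0\sqrt k)$. Hence $W(\theta)\le\lambda_0\sqrt k\,(\sin\theta+o(1))$ uniformly in $\theta$.

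For fixed $\eta>0$, we have $d(\lambda)/(\lambda_0\sqrt k)\to\infty$ uniformly over $\lambda\le(1-\eta)\lambda_0$. Thus $W(\theta)\sim\lambda_0\sqrt k\sin\theta$ for each fixed $\theta\in(0,\pi/2)$.

Observation (ii) gives

$$m+n\omega(\theta)\ge\max\{\underline\omega N,\ (m+\alpha^2n)\sin^2\theta\}.$$

This proves the upper bound on $\Gamma$. Letting $\theta\to\pi/2$ and using (iii) proves the lower bound. The claims for AR-Lasso follow in the same way from the monotonicity of (8) and Theorem 2(b). ∎

**Proof of Corollary 2.** For $k=p$, the infimum in (4) is attained at $\lambda=0$. So $W(\theta)=\sqrt p\cos\theta$, which gives the first claim.

For $t\ge0$, define

$$\Omega(t)=\sup_{U\in\mathcal K}\mathbb E[2U(G-tX)-U^2].$$

Then $\omega^*=\inf_t\Omega(t)$, $\underline\omega=\inf_t\Omega(t)/(1+t^2)$, and $\Omega(t)\ge\alpha^2t^2$. Put $\ell=\log(1/\alpha)$ and $t_0^2=\log\ell/(2\ell)$, and fix $\eta\in(0,1)$.

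*Lower bound.* If $t^2\ge(1-\eta)t_0^2$, then $\Omega(t)/(1+t^2)\ge(1-\eta-o(1))\alpha^2t_0^2$. For smaller $t$, set

$$z=\sqrt{(1-\eta/2)\log\ell},\qquad\varpi=\bar\Phi(z+1),\qquad q=\frac{\alpha\varpi}{4z},\qquad J=\{u:q\le\bar\Phi(u)\le2q\}.$$

For small $\alpha$, every $u\in J$ satisfies $0\le u\le(1+o(1))\sqrt{2\ell}$, and so $t(u+1)\le z$.

Let $U\in\mathcal K$ be the indicator of

$$\{Y\in J\}\cap\big(\{X>Y\}\cup\{X=Y,\ G>z+1\}\big).$$

Using $\varphi(u)\le(u+1)\bar\Phi(u)$, we find

$$\mathbb E[U(G-tX)]\ge q(\alpha\varpi-2qz)=\tfrac12q\alpha\varpi,\qquad\mathbb EU^2\le q(2q+\alpha\varpi)\le2q\alpha\varpi.$$

Scaling $U$ optimally gives $\Omega(t)\ge q\alpha\varpi/8=\alpha^2\ell^{-1+\eta/2+o(1)}$. This is of larger order than $\alpha^2t_0^2$.

*Upper bound.* Take $t^2=(1+\eta)t_0^2$ and $t'=(1-\alpha)t$. Put $\tilde V=G-t(X-\alpha Y)$, which is centered given $Y$. For $U\in\mathcal K$,

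$$\mathbb E[2U(G-tX)-U^2]\le\alpha^2t^2+\mathbb E\,\Xi(Y),\qquad\Xi(Y)=2\,\mathbb E[U\tilde V\mid Y]-\mathrm{Var}(U\mid Y).$$

By symmetry it suffices to bound $\Xi(u)$ for $u\ge0$. Condition on $Y=u$, and write $U'=U-a(u)\in[0,\Delta]$, where $\Delta=b(u)-a(u)$. Since $u\bar\Phi(u)\le\varphi(u)$,

$$\begin{aligned}\mathbb E[U\tilde V]&\le\alpha\,\mathbb E[U'(G-t'u)_+\mid X=u]-\Delta(1-\alpha)t'\varphi(u)\\&\le\Delta\big[\alpha\varphi(t'u)-(1-\alpha)t'\varphi(u)\big].\end{aligned}$$

The last bracket is nonpositive up to its positive root $u_0$, which satisfies $u_0^2\sim2\ell$. Hence $\Xi(u)\le0$ for $u\le u_0$.

For $u>u_0$ and $\alpha\le1/2$, the variable $U'$ vanishes with probability at least $1/4$. So $\mathrm{Var}\,U\ge\frac\alpha4\mathbb E[U'^2\mid X=u]$. With $z_0=t'u_0$, this gives

$$\Xi(u)\le4\alpha\,\mathbb E(G-t'u)_+^2\le2\alpha e^{-z_0^2/2}.$$

Finally, $\bar\Phi(u_0)\le\varphi(u_0)/u_0=\alpha\varphi(z_0)/((1-\alpha)z_0)$, and $z_0^2\sim(1+\eta)\log\ell$. It follows that $\mathbb E\,\Xi(Y)\le\alpha^2\ell^{-1-\eta+o(1)}$, and hence $\Omega(t)\le(1+\eta+o(1))\alpha^2t_0^2$.

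Since $\underline\omega\le\omega^*$ and $\eta$ is arbitrary, both quantities are asymptotic to $\alpha^2t_0^2$. ∎
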